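# Covering Safe Regions of Deep Neural Networks under a Fixed Tolerance: A Quadratic Law and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based enumeration of the safe inputs of a Deep Neural Network (DNN) returns disjoint boxes with sides at least $\epsilon$, each safe on a fraction $R$ of its volume. We ask how much coverage the tolerance $1-R$ can buy. Entirely safe boxes miss a volume $\Theta(\epsilon)$ of a safe set with a slanted boundary. We prove that, for every ReLU network, tolerant boxes need miss only $O(\epsilon^2/(1-R))$. For fixed $R<1$ and $d\ge3$ inputs, the number of boxes needed to miss at most $\delta$ falls from $\Theta(\delta^{-(d-1)})$ to $O(\delta^{-(d-2)/2})$. Both bounds are tight, and a black-box algorithm attains them on almost every network. For one neuron without a dominant weight, the optimum has a phase transition: it is $\Theta(\epsilon^2)$, $\Theta(\epsilon^3)$ or zero according as less than half, exactly half or more than half of the inputs are safe. In general, no recursive splitting procedure can find the lossless covers.

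## Introduction

Formal verification decides whether a DNN satisfies a property on an input domain. When the property fails, repairing or shielding the network requires knowing where it fails. Marzari et al. (2023) formalized this task as *AllDNN-Verification*. Their approximate version, *$\epsilon$-RUA-DNN*, asks for disjoint boxes with sides at least $\epsilon$ that lie in the safe set and cover as much of it as possible.

Their algorithm, $\epsilon$-ProVe, has a slightly different guarantee. Since it tests boxes by sampling, it promises only that a fraction $R$ of each box is safe, with $R=99.5\%$ in the experiments. This tolerance is introduced as the price of speed. However, it also enlarges the set of feasible solutions, which raises a question: *how much of the safe set can be covered under the guarantee that $\epsilon$-ProVe actually gives?*

Existing analyses leave this open. The coverage theorems for $\epsilon$-ProVe and its successor RF-ProVe (Marzari et al. 2025) assume that the safe set is itself a finite union of boxes, which excludes any slanted boundary. Sound methods return entirely safe boxes (Li et al. 2026) or polytopes (Zhang et al. 2024). The closest result we know is the multidimensional rising sun lemma of Korenovskyy, Lerner, and Stokolos (2005). Applied to an indicator function, it covers almost all of a set by countably many disjoint boxes, in each of which the set has density at least $R$. It bounds neither the number of boxes nor their sides.

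We show that the tolerance changes the order of approximation. A long thin box can cross the boundary with its tip and remain almost entirely safe. The obstacle is that such boxes compete for room behind the boundary. Our contributions are as follows:

- We prove that any fixed tolerance reduces the missed volume to $O(\epsilon^2)$ for every ReLU network.
- We show that convex safe components with slanted facets force this rate when $R$ is near $1$, whereas a convex unsafe set inside the domain causes no loss.
- We establish the phase transition for one neuron, with tight dependence on $\epsilon$ and $R$ at and below the threshold.
- We give a sampling algorithm with the quadratic rate, and prove that splitting cannot beat this rate even on instances whose optimum is zero.

Our results concern missed volume. The unsafe volume inside the boxes is controlled by $R$ and need not vanish with $\epsilon$. The roles of safe and unsafe can be exchanged, as in enumeration-guided training (Clement et al. 2026), where a missed violation matters much more than an impure box.

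## Preliminaries

### Safe Regions and Tolerance

Fix $d\ge2$ and a ReLU network $\mathcal N:[0,1]^d\to\mathbb R$, with safe set $\Gamma=\{x:\mathcal N(x)\ge0\}$. We replace $\Gamma$ by the closure of its interior, which changes it by a null set. Volume is denoted by $|\cdot|$, and distances are in the maximum norm unless stated otherwise.

A *box* is a product of closed intervals inside the domain. Boxes are *disjoint* if their interiors are. A box $r$ is *$\epsilon$-bounded* if all its sides are at least $\epsilon$, and *$R$-safe* if $|r\cap\Gamma|\ge R|r|$. An *$h$-cell* is a dyadic cube of side $h$. A cell is *mixed* if its safe and unsafe parts both have positive volume.

Throughout, $R\in[3/4,1]$, $\epsilon$ is a small power of $1/2$, and $\delta>0$ is small. We put
$$\eta=1-R,\qquad \rho=\min\{1,\epsilon/\eta\},\qquad 
\mu(\delta)=\begin{cases}\ln(1/\delta)&d=2,\\ \delta^{-(d-2)/2}&d\ge3,\end{cases}$$
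with $\rho=1$ when $R=1$. Note that $\epsilon\le\rho$, and that the sum of $h^{2-d}$ over dyadic $h\in[\epsilon,1]$ is $O(\mu(\epsilon^2))$. Positive constants $c,C$ and implicit constants may depend on $d$ and $\mathcal N$. They depend on $R$ only when $R$ is said to be fixed.

### Geometry of the Safe Set

Finitely many hyperplanes, including those bounding the domain, cut the domain into closed convex *chambers*, each with entirely safe or entirely unsafe interior. The $(d-1)$-dimensional faces of the chambers are *walls*. A wall between a safe and an unsafe chamber is a *facet*. Let $Z$ be the union of the relative boundaries $\partial F$ of all walls $F$. We use three elementary facts.

**(G1)** In $[0,1]^n$, the $t$-neighborhood of a fixed polyhedral set of dimension at most $j$ has volume $O(t^{n-j})$. In particular, the mixed $\epsilon$-cells have total volume $O(\epsilon)$.

**(G2)** For distinct walls $F,F'$ and $x\in F$, we have $\operatorname{dist}(x,F')\ge c\operatorname{dist}(x,\partial F)$. Indeed, one of the hyperplanes is the zero set of an affine function $g$ that is positive on the relative interior of $F$ and nonpositive on $F'$. Writing $x$ as a convex combination of a fixed interior point of $F$ and a point of $\partial F$ gives $g(x)\ge c\operatorname{dist}(x,\partial F)$.

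**(G3)** For $h\le1$, a chamber has volume at least $ch^d$ within distance $h$ of each of its points. To see this, shrink it by the factor $h$ about the point.

## The *Tolerant Enumeration* Problem

**Definition 1** (*Tolerant Enumeration*).

**Input**: a network $\mathcal N$ and parameters $\epsilon,R$.

**Output**: a family $\mathcal R$ of disjoint, $\epsilon$-bounded, $R$-safe boxes whose *loss* $|\Gamma\setminus\bigcup_{r\in\mathcal R}r|$ is as small as possible.

Let $L_R(\epsilon)$ be the infimum of the loss. Let $M_R(\delta)$ be the least number of disjoint $R$-safe boxes, of any sizes, with loss at most $\delta$. The case $R=1$ is *$\epsilon$-RUA-DNN*. Its behavior follows from a routine argument, given in the supplementary material.

**Proposition 1.** *If some facet is parallel to no coordinate axis, then $L_1(\epsilon)=\Theta(\epsilon)$ and $M_1(\delta)=\Theta(\delta^{-(d-1)})$.*

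**Example 1.** Let $\Gamma=\{x_1+x_2\le3/2\}$ in the unit square. Cover it by columns of width $\epsilon$, each just tall enough to contain the safe points of its strip. Every column has height at least $1/2$ and unsafe area at most $\epsilon^2/2$. Hence $L_R(\epsilon)=0$ for $\epsilon\le\eta$. For $\Gamma=\{x_1+x_2\le1/2\}$, this construction fails near $(1/2,0)$, where the columns become too short.

**Theorem 2.** *For every ReLU network, $L_R(\epsilon)=O(\epsilon\rho)$. For fixed $R<1$, a loss $O(\epsilon^2)$ is attained with $O(\mu(\epsilon^2))$ boxes, and therefore $M_R(\delta)=O(\mu(\delta))$.*

Thus, for $d\ge3$, any positive tolerance more than halves the exponent in Proposition 1. The idea is to confine the failures of Example 1 to a neighborhood of $Z$.

*Proof.* If $\rho=1$, take the $\epsilon$-cells contained in $\Gamma$. Otherwise let $K=C_1/\eta$, with $C_1$ a large constant.

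For each facet $F$, choose an axis not parallel to it. Then $F$ is the graph of an affine function over its projection $F^\circ$ along this axis. Call an $h$-cell $Q\subseteq F^\circ$ *admissible* if $h\ge\epsilon$ and $\operatorname{dist}(Q,\partial F^\circ)\ge Kh$.

Consider a maximal admissible $Q$. The heights of $F$ over $Q$ lie inside an interval of length at most $C_0h$ whose endpoints are multiples of $h$. Prolong this interval by $\lceil C_0/\eta\rceil h$ on the safe side. We call its product with $Q$ a *needle*.

Each point of the needle is within $O(h/\eta)$ of a point $x\in F$ with $\operatorname{dist}(x,\partial F)\ge Kh$. By (G2), for large $C_1$ it is strictly closer to $F$ than to any other wall. Hence the needle lies in the domain and its prolongation is safe, so it is $R$-safe. For the same reason, needles of different facets are disjoint. Needles of the same facet have disjoint bases.

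Let $W$ be $\Gamma$ minus the needles. We return the needles and the maximal cells of side at least $\epsilon$ contained in $W$ up to null sets. Call an $h$-cell $X$, with $h\ge\epsilon$, *cut* if $0<|X\cap W|<|X|$. There are two cases for a cut cell.

- *$X$ overlaps a needle whose base has side $h'$.* The needle is a union of $h'$-cells and does not contain $X$, so $h'<h$. The parent of the base is not admissible, so the needle lies within $O(Kh')$ of $Z$.
- *$X$ overlaps no needle.* Then its interior contains a point of a facet $F$ that belongs to no needle. The projection of this point lies in no admissible $\epsilon$-cell, so the point is within $O(K\epsilon)$ of $\partial F$.

In both cases $X$ lies within $O(Kh)$ of $Z$, so there are $O(K^2h^{2-d})$ cut $h$-cells by (G1). Every returned cell other than the whole domain has a cut parent. Moreover, needle bases of side $h$ lie within $O(Kh)$ of some $\partial F^\circ$, so there are $O(Kh^{2-d})$ of them. Summing over $h$ bounds the number of boxes.

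Finally, the loss lies in cut $\epsilon$-cells, all of which fall under the second case. For each facet, these have $O(K\epsilon^{2-d})$ possible projections, with $O(1)$ cells over each. Their total volume is $O(K\epsilon^2)=O(\epsilon\rho)$. ∎

### Limits of *Tolerant Enumeration*

Whether the remaining loss can be avoided depends on which way the boundary bends.

**Theorem 3.**

1. *Suppose a connected component of $\Gamma$ is a convex polytope with no facet parallel to a coordinate axis. Then there is $R_0<1$ such that, for fixed $R\in[R_0,1)$, we have $L_R(\epsilon)=\Theta(\epsilon^2)$ and $M_R(\delta)=\Theta(\mu(\delta))$.*
2. *If the unsafe chambers form a convex set inside the open cube, then $L_R(\epsilon)=0$ whenever $\rho\le c$.*

The two parts rest on two lemmas that we also use later. The first turns a shortage of room into a lower bound.

**Lemma 4.** *Let $\mathcal R$ be a finite family of disjoint boxes with loss at most $\delta$, and let $\ell(r)$ denote the longest side of $r$. Suppose that for each $\tau\in(0,\tau_0]$ there is a function $\varphi_\tau$ with values in $[-1,1]$, vanishing outside $\Gamma$, such that*
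$$\int\varphi_\tau\ge c\tau^2,\qquad \int_r\varphi_\tau\le0\quad\text{for all } r\in\mathcal R\text{ with }\ell(r)\ge C\tau .$$
*Then $\mathcal R$ has $\Omega(\mu(\delta))$ boxes. If its boxes are $\epsilon$-bounded, then $\delta=\Omega(\epsilon^2)$. The constants depend only on $c,C,\tau_0,d$.*

*Proof.* Splitting the integral among the boxes and the uncovered set gives
$$c\tau^2\le\delta+\sum_{r:\,\ell(r)<C\tau}\ell(r)^d .$$
For $\epsilon$-bounded boxes, take $\tau=\epsilon/C$. For the count, the sum is at least $c\tau^2/2$ when $\sqrt{2\delta/c}\le\tau\le\tau_0$. Divide by $\tau^{d+1}$ and integrate over this range. Each box contributes at most $C^d/d$, and the total is at least $\frac c2\int\tau^{1-d}\,d\tau=\Omega(\mu(\delta))$. ∎

For the second lemma, write $X+jv$ for the cell $j$ steps from $X$ in direction $v$. A *ray labeling* assigns directions $v(X)\in\{\pm e_1,\dots,\pm e_d\}$ to some cells of the infinite $\epsilon$-grid, in such a way that $X+v(X)$ is also labeled $v(X)$.

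**Lemma 5.** *Let $R<1$. Fix a ray labeling and an integer $k\ge1$. Call a mixed $\epsilon$-cell $X$ good if it is labeled and $X+jv(X)\subseteq\Gamma$ for all integers $k\le j\le k/\eta$. Then $L_R(\epsilon)$ is at most the volume of the mixed $\epsilon$-cells that are not good.*

*Proof.* Let $m=\lceil k/\eta\rceil$. For each direction $v$, scan every line of cells in that direction. On meeting an uncovered good cell $X$ labeled $v$, return the union of $X,\dots,X+(m-1)v$. All these cells are labeled $v$, so the returned boxes are disjoint. Each box lies in the domain because its first and last cells do. It is $R$-safe because at most $k$ of its $m$ cells are not contained in $\Gamma$. Return the remaining cells contained in $\Gamma$ individually. ∎

*Proof of Theorem 3.* (1) The upper bounds are Theorem 2. Let $P$ be the component, and let $g$ be one minus its gauge about an interior point. Thus $g$ is concave and Lipschitz, and $\{g\ge t\}$ is a copy of $P$ scaled by $1-t$. Along axis-parallel lines, all slopes of $g$ have absolute value at least some $s>0$. Define
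$$\varphi_\tau=\mathbf 1_{\{0\le g<\tau\}}-\mathbf 1_{\{\tau\le g<2\tau\}}.\tag{1}$$
For $\tau\le1/4$, its integral is $|P|\,(1-2(1-\tau)^d+(1-2\tau)^d)\ge c\tau^2$.

Let $r$ be an $R$-safe box meeting $P$, with longest side $\ell$. If we shrink $r$ by the factor $2\eta^{1/d}$ about any of its points, the result has volume greater than $\eta|r|$ and therefore meets $\Gamma$. Hence $r$ lies within $2\eta^{1/d}\ell$ of $\Gamma$. For small $\eta$, connectedness places it within that distance of $P$, and then $g\ge-s\ell/4$ on $r$.

Consider a segment of length $\ell$ in $r$, parallel to the longest side. The function $g$ is monotone on at least half of it, so its maximum there is at least $s\ell/4$. Suppose $\ell\ge8\tau/s$, and walk from either endpoint to the maximum. Along this walk $g$ rises to at least $2\tau$ with nonincreasing slope. The walk therefore spends no more length in $\{0\le g<\tau\}$ than in $\{\tau\le g<2\tau\}$. By Fubini's theorem $\int_r\varphi_\tau\le0$, and Lemma 4 applies.

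(2) Let $U$ be the union of the unsafe chambers, which we may assume nonempty. Let $U'$ consist of the points whose $2\epsilon$-neighborhood lies in $U$. The $\ell_1$-distance $f$ to $U'$ is convex. Shrinking $U$ toward an interior point shows that $f\le C\epsilon$ on $U$.

Since $f$ is differentiable almost everywhere, it is differentiable on some translate of $\epsilon\mathbb Z^d$ with one point $y_X$ inside each cell $X$. If $y_X\notin U'$, the gradient $\nu=\nabla f(y_X)$ has $\|\nu\|_\infty=1$. Label $X$ by $v=\nu_ie_i$, where $i$ is the least index with $|\nu_i|=1$.

Convexity and the Lipschitz bound give $f(y_X+tv)=f(y_X)+t$ for $t\ge0$. So $\nu$ is a subgradient at $y_X+\epsilon v$, and hence the gradient there. This is therefore a ray labeling, and it labels every mixed cell.

On $X+jv$ we have $f\ge(j-d)\epsilon$, so this cell avoids $U$ once $j\ge k:=\lceil C\rceil+d+1$. If $X$ is mixed and $j\le k/\eta$, the cell is within $O(\rho)$ of $U$, hence inside the domain for small $\rho$. All mixed cells are good, and Lemma 5 applies. ∎

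## A Phase Transition for One Neuron

We now take $\Gamma=\{x\in[0,1]^d:w\cdot x\le b\}$ with nonzero weights. After reflections, all $w_i>0$. Let $\sigma=\sum_iw_i$ and $0<b<\sigma$. The neuron is *balanced* if its largest weight satisfies $w_{\max}<\sigma/2$, which forces $d\ge3$.

**Theorem 6.** *For a balanced neuron:*

1. *if $|\Gamma|<1/2$, then $L_R(\epsilon)=\Theta(\epsilon\rho)$, and $M_R(\delta)=\Theta(\mu(\delta))$ for fixed $R<1$;*
2. *if $|\Gamma|=1/2$, then $L_R(\epsilon)=\Theta(\epsilon\rho^2)$;*
3. *if $|\Gamma|>1/2$, then $L_R(\epsilon)=0$ whenever $\rho\le c$.*

In particular, for every $R\in[3/4,1)$, finitely many disjoint $R$-safe boxes can cover $\Gamma$ if and only if a strict majority of the inputs is safe. Item 1 also shows that the dependence on $R$ in Theorem 2 is optimal. The next example explains the threshold in dimension three.

**Example 2.** Let $\Gamma=\{x_1+x_2+x_3\le b\}$ with $3/2<b<2$. Columns in any single direction become arbitrarily short. Put $a=b/3$, and partition the cube into five boxes: $[0,a]^3$, $[a,1]^3$ and the three cyclic shifts of $[a,1]\times[0,1]\times[0,a]$. The first is safe and the second has unsafe interior. In each of the others, the safe columns along the side of length $1$ have height at least $2b/3-1>0$. We finish as in Example 1.

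For the proof, pass to the coordinates $u_i=w_ix_i$, which changes lengths and volumes only by constant factors. The domain becomes $D=\prod_i[0,w_i]$. We call $\sum_iu_i$ the *level* of $u$, and $g(u)=b-\sum_iu_i$ its *depth*. The three cases are $b<\sigma/2$, $b=\sigma/2$ and $b>\sigma/2$.

Let $A_r(z)$ be the density of the volume of a box $r$ at level $z$, that is, the convolution of the indicators of its sides. The following lemma is proved in the supplementary material.

**Lemma 7.** *Let $r$ be a box of dimension at least two with lowest level $0$, highest level $\sigma_r$ and longest side $\ell$. Then $A_r$ is continuous, log-concave, symmetric about $\sigma_r/2$ and at most $|r|/\ell$. It is strictly increasing on $[0,\min\{\sigma_r-\ell,\sigma_r/2\}]$. If $\ell<\sigma_r/2$, then $A_r'(\sigma_r/2-t)\ge c_rt$ for some $c_r>0$ and all small $t>0$.*

*Proof of Theorem 6.* **Lower bounds.** Let $z_r$ be the level of the center of an $R$-safe box $r$. At least a quarter of $r$ lies between the levels $z_r$ and $b$. Lemma 7 therefore gives
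$$b-z_r\ge\ell(r)/4,\qquad t\mapsto A_r(b-t)\ \text{is nondecreasing on }[0,b-z_r].\tag{2}$$
With the depth $g$ in (1), it follows that $\int_r\varphi_\tau\le0$ whenever $\ell(r)\ge8\tau$.

If $b<\sigma/2$, then $A_D$ is log-concave and strictly increasing beyond $b$, so $A_D'\ge c$ near $b$. Hence $\int\varphi_\tau\ge c\tau^2$, and Lemma 4 gives $M_R(\delta)=\Omega(\mu(\delta))$. The supplementary material refines this argument to prove the bounds $\Omega(\epsilon\rho)$ and $\Omega(\epsilon\rho^2)$ in items 1 and 2.

**Upper bounds.** For item 1 we use Theorem 2. For items 2 and 3 we construct a ray labeling. Its scores are a cyclic, continuous variant of the rule for symmetric chain decompositions (de Bruijn, van Ebbenhorst Tengbergen, and Kruyswijk 1951; Greene and Kleitman 1976). Those chains bend, so we obtain straight rays through a monotonicity argument in the manner of Minty (1962).

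Let $\beta=(2b-\sigma)/d\ge0$. Define
$$S_i(u)=\sum_{j<i}u_j-\sum_{j>i}u_j+s_i,$$
choosing the constants $s_i$ so that, for $2\le i\le d$,
$$S_i(u)-S_{i-1}(u)=u_i-(w_{i-1}-u_{i-1})-\beta.\tag{3}$$
Read indices cyclically. At level $b$, the $d$ right-hand sides sum to $2b-\sigma-d\beta=0$, so there (3) also holds for $i=1$. The linear part of $S$ is skew-symmetric. Thus $T(u)=S(u)-\epsilon u$ satisfies
$$\langle T(u)-T(u'),u-u'\rangle=-\epsilon\|u-u'\|_2^2.\tag{4}$$

Let $y\in\mathbb R^d$ have depth $t>0$, and let $\Lambda=\{\lambda\ge0:\sum_i\lambda_i=t\}$. Call $u=y+\lambda$, with $\lambda\in\Lambda$, a *foot* of $y$ if $\lambda_i>0$ only for indices maximizing $T_i(u)$. Equivalently,
$$\langle T(u),\lambda'-\lambda\rangle\le0\quad\text{for all }\lambda'\in\Lambda.\tag{5}$$
This says that $\lambda$ is the Euclidean projection of $\lambda+T(y+\lambda)$ onto $\Lambda$. A foot therefore exists by Brouwer's theorem. It is unique, since adding (5) for two feet shows that the left side of (4) is nonnegative.

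Label each cell whose lowest corner $y$ has positive depth by $-e_i$, where $i$ is the least index maximizing $T_i$ at the foot $u$ of $y$. Moving $y$ in direction $-e_i$ only increases the $i$th coordinate of $u-y$, so $u$ remains the foot. Hence this is a ray labeling.

A mixed cell has $y\in D$ and $0<t\le\sigma\epsilon$, so $u$ is within $\sigma\epsilon$ of $y$. If its label is $-e_i$, then $T_i(u)\ge T_{i-1}(u)$, and (3) yields
$$y_i\ge\beta+(w_{i-1}-y_{i-1})-C\epsilon.\tag{6}$$
After $k=\lceil\sigma/\min_jw_j\rceil$ steps, the cells of its ray lie entirely at levels at most $b$. Assume $\rho<1$. The cell is then good unless the ray leaves $D$ within $k/\eta$ steps, which requires $y_i<kw_i\rho$.

If $\beta>0$ and $\rho$ is small, (6) excludes this, and Lemma 5 proves item 3.

If $\beta=0$, then by (6) a mixed cell that is not good has both $y_i=O(\rho)$ and $w_{i-1}-y_{i-1}=O(\rho)$. Since $d\ge3$, there is a third axis, and each line of cells along it contains $O(1)$ mixed cells. So there are $O((\rho/\epsilon)^2\epsilon^{3-d})$ such cells, of total volume $O(\epsilon\rho^2)$. Lemma 5 gives the upper bound in item 2. When $\rho=1$, it follows from (G1). ∎

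## ColumnSplit: a Sampling Approach with the Optimal Rate

The construction in Theorem 2 uses the facets of $\Gamma$. We now obtain the same rates from evaluations of $\mathcal N$ alone.

### Computation of Safe Regions

To *test* an $h$-cell, draw $n$ uniform points from its $h$-neighborhood in the domain. The result is *safe* if all points are safe, *unsafe* if all are unsafe, and *unknown* otherwise. This is the three-way test of $\epsilon$-ProVe, applied to a neighborhood so that slivers of the cell are detected.

The algorithm works on columns $Q\times[0,1]$, where $Q$ is an $h$-cell of $[0,1]^{d-1}$. Each column carries a marking of $[0,1]$ by test results. Its *breakpoints* are $0$, $1$ and the points where the mark changes.

A *completion* is a possibly empty set of disjoint intervals, with endpoints at breakpoints, that covers all safe and unknown marks. Each interval must be marked safe on at least a fraction $1-\eta/2$ of its length. A dynamic program over the breakpoints finds a completion if one exists.

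**Algorithm 1: ColumnSplit**

```
 1: procedure Refine(Q, marks), where Q has side h
 2:    for each h-cell J of [0,1] marked unknown do
 3:       mark J with the result of testing Q × J
 4:    if the marking has a completion then
 5:       propose Q × I for each interval I of the completion
 6:    else if h = ε then
 7:       propose Q × I for each maximal interval I marked safe
 8:    else
 9:       call Refine(Q', copy of marks) for each child Q' of Q
10: call Refine([0,1]^(d-1), all of [0,1] marked unknown)
11: draw n fresh uniform points from each proposed box
12: return the boxes with at most 3ηn/4 unsafe points
```

### Theoretical Guarantees

**Theorem 8.** *Let $R<1$, $\alpha\in(0,1)$ and*
$$n=\Big\lceil\frac{32}{\eta}\ln\frac{2\epsilon^{-d}}{1-\alpha}+\ln^2\frac1\epsilon\Big\rceil .$$
*ColumnSplit returns disjoint $\epsilon$-bounded boxes. With probability at least $\alpha$:*

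1. *(safety) every returned box is $R$-safe;*
2. *(coverage and cost) if no facet is parallel to $e_d$ and $\epsilon\le\epsilon_0(\mathcal N,\alpha)$, then the loss is $O(\epsilon^2/\eta)$, there are $O(\mu(\epsilon^2)/\eta)$ boxes, and $\mathcal N$ is evaluated $O(n\mu(\epsilon^2)/\eta)$ times.*

For fixed $R$ and $\alpha$, a loss $\delta$ thus costs $O(\mu(\delta)\ln^2(1/\delta))$ evaluations. The hypothesis on facets holds for almost all weights of a fully connected network. Indeed, for each activation pattern, either some layer is inactive and $\mathcal N$ is constant, or $\partial\mathcal N/\partial x_d$ is a nonzero polynomial in the weights.

*Proof.* The proposed boxes are disjoint unions of $\epsilon$-cells, so there are at most $\epsilon^{-d}$ of them. By Chernoff's bounds, line 12 keeps a given box that is not $R$-safe with probability at most $e^{-\eta n/32}$. It discards a given $(1-\eta/2)$-safe box with at most the same probability. Except with probability $(1-\alpha)/2$, neither error occurs. This gives item 1.

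By (G3), a test fails to sample a given type of chamber that touches its cell with probability at most $e^{-cn}$. There are at most $2\epsilon^{-d}$ possible cells, and $n\ge\ln^2(1/\epsilon)$. For small $\epsilon$, no such failure occurs, again except with probability $(1-\alpha)/2$.

On this event, safe and unsafe marks are correct and are never adjacent. All proposed boxes are $(1-\eta/2)$-safe and are returned. Almost surely, each unknown $h$-cell is within $h$ of a facet. Since the facets are graphs of finitely many affine functions, each column has $O(1)$ unknown cells. It therefore has $O(1)$ tests, breakpoints and proposed boxes.

Let $Z'$ be the projection of $Z$ along $e_d$, and let $K=C_1/\eta$ with $C_1$ large. We claim that a column with $\operatorname{dist}(Q,Z')\ge Kh$ has a completion.

Consider the vertical line through the center of $Q$. It crosses every facet whose projection comes within $h$ of $Q$, because the boundary of that projection lies in $Z'$. Thus every unknown mark is within $C_0h$ of a crossing height. By (G2), the crossing heights are at least $cKh$ from each other and from $0$ and $1$.

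Extend each maximal safe interval of the line by $C_0h$ at its crossings. The resulting intervals are disjoint and cover all safe and unknown marks. Each has length at least $cKh$, all but $4C_0h$ of which is marked safe. Removing unsafe marks from their ends gives a completion when $C_1$ is large.

By (G1), only $O(Kh^{2-d})$ columns of side $h$ lack a completion. Hence $O(K\mu(\epsilon^2))$ columns are visited. Safe volume is lost only in the unknown cells at line 7, which have total volume $O(K\epsilon^{2-d}\cdot\epsilon^d)$. ∎

Call a family *split-based* if its boxes are leaves of a finite tree that recursively cuts the domain by hyperplanes orthogonal to the axes. ColumnSplit returns such a family, as does $\epsilon$-ProVe with each of its splitting heuristics. The five boxes of Example 2 cannot be obtained in this way. The next theorem, proved in the supplementary material, shows that splitting cannot reproduce their effect either.

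**Theorem 9.** *Consider a neuron with positive weights and $0<b<\sigma-w_{\max}$. There is $R_0<1$ such that, for $R\ge R_0$, every split-based family of $R$-safe boxes with loss at most $\delta$ has $\Omega(\mu(\delta))$ boxes. If its boxes are $\epsilon$-bounded, then $\delta=\Omega(\epsilon^2)$.*

The threshold is sharp: for $b>\sigma-w_{\max}$, columns along the heaviest axis work as in Example 1. For $d\ge3$ equal weights, lossless covers therefore appear at safe rate $1/2$, whereas for $R$ near $1$ splitting cannot find them below safe rate $1-1/d!$.

## Discussion

We determined how much coverage is possible under the per-box guarantee of $\epsilon$-ProVe. Any fixed tolerance improves the worst-case loss from linear to quadratic in the precision, and sampling suffices to attain this rate on almost every network. Further improvement depends on the global shape of the safe set and can require boxes that splitting cannot produce.

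The bounds are asymptotic for a fixed network. Their constants may be exponential in its size and dimension, and we have not evaluated ColumnSplit empirically. It remains open to characterize the nonconvex safe sets that admit a lossless cover, and to determine $M_R(\delta)$ for a balanced neuron at safe rate exactly $1/2$.

## Supplementary Material

### Proof of Proposition 1

For the upper bounds, return the maximal cells of side at least $\epsilon$ contained in $\Gamma$. By (G1) there are $O(h^{1-d})$ mixed $h$-cells. This gives $O(\epsilon^{1-d})$ boxes and loss $O(\epsilon)$.

For the lower bounds, take a ball centered on the given facet in which $\Gamma=\{g\ge0\}$, where $g$ is affine with nonzero partial derivatives. Let $Y_t$ be the part of $\{0\le g\le t\}$ in the concentric ball of half the radius. Then $|Y_t|\ge ct$ for small $t$.

A point of $Y_t$ leaves $\Gamma$ when moved by $Ct$ along any axis in the direction that decreases $g$. If the point lies in a box contained in $\Gamma$, it is therefore within $Ct$ of the corner minimizing $g$. So each box covers $O(t^d)$ of $Y_t$. With $t=2\delta/c$, a family of loss at most $\delta$ must have $\Omega(\delta^{1-d})$ boxes meeting $Y_t$.

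Now let the boxes be $\epsilon$-bounded. If $t>\epsilon$, then $\delta=\Omega(\epsilon)$. Otherwise each box meeting $Y_t$ contains a cube of side $\epsilon$ within $O(\epsilon)$ of the facet. By disjointness there are $O(\epsilon^{1-d})$ such boxes, and again $\delta=\Omega(\epsilon)$. ∎

### Proof of Lemma 7

Log-concavity is preserved by convolution (Prékopa 1973), and symmetry is clear. Let $B$ be the level density of the box obtained by deleting the longest side, and put $\lambda=\sigma_r-\ell$. Then $B>0$ on $(0,\lambda)$ and $A_r(z)=\int_{z-\ell}^zB$. This gives continuity, the bound $|r|/\ell$, and
$$A_r'(z)=B(z)-B(z-\ell).$$
If $\ell\ge\lambda$, the derivative is positive on $(0,\lambda)$, as required.

If $\ell<\lambda$, the dimension is at least three and we use induction. The remaining sides are at most $\ell$, so $B$ is strictly increasing from $0$ to some point beyond $z_0=(\lambda-\ell)/2$. For $0<z<\sigma_r/2$, we have $B(z)>0$ and $z-\ell<z_0$, and $z$ is strictly closer to $\lambda/2$ than $z-\ell$ is. Hence $B(z)>B(z-\ell)$.

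Finally, symmetry gives $A_r'(\sigma_r/2-t)=B(z_0+t)-B(z_0-t)$. This is at least $c_rt$ for small $t$, because $B$ is positive at $z_0$, log-concave and strictly increasing beyond $z_0$. ∎

### Lower Bounds on the Loss in Theorem 6

We keep the coordinates $u$. Let $q=1$ if $b<\sigma/2$, and $q=2$ if $b=\sigma/2$. By Lemma 7 there is $\tau_0>0$ such that
$$A_D(b-t)-A_D(b-\tau)\ge c\tau^q\qquad(0\le2t\le\tau\le\tau_0).\tag{7}$$
Put
$$h=\frac{\epsilon\min_iw_i}{8},\qquad \tau=\max\Big\{2h,\ \min\Big\{\tau_0,\frac{h}{80\eta}\Big\}\Big\}=\Theta(\rho).$$

Consider any feasible family. Call a box *long* if $b-z_r\ge\tau$, and *short* otherwise. By (2), every box has $b-z_r\ge2h$. Short boxes can therefore exist only when $\eta\tau\le h/80$.

The cross-section left free by the long boxes at depth $t$ is
$$G(t)=A_D(b-t)-\sum_{r\text{ long}}A_r(b-t).$$
Disjointness gives $G\ge0$. By (2) and $b\le\sigma/2$, the function $G$ is nonincreasing on $[0,\tau]$. On that interval, (2) also gives
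$$G(t)\ge G(t)-G(\tau)\ge A_D(b-t)-A_D(b-\tau).$$
By (7), the free volume $V=\int_0^hG$ is at least $ch\tau^q=\Omega(\epsilon\rho^q)$. It remains to show that the short boxes leave a constant fraction of it uncovered.

Let $V_0$ and $V_1$ be the volumes that the short boxes cover at depths in $[0,h]$ and $[h,2h]$, and let $E$ be their unsafe volume. Monotonicity of $G$ gives $V_1\le V$. At least a quarter of each short box lies at depths in $[0,\tau]$. So either there are no short boxes, or
$$E\le4\eta\int_0^\tau G\le\frac{4\eta\tau}{h}V\le\frac V{20}.$$

We claim that
$$V_0\le\tfrac23V_1+4E.\tag{8}$$
By Fubini's theorem, it suffices to prove this for a two-dimensional coordinate slice of one box. Its sides are at least $8h$. Its density $f$, as a function of depth, is a trapezoid starting at some depth $-a$, with $f(t)=\max\{t+a,0\}$ for $t+a\le8h$.

- If $a\le h$, then $f(t)\le\frac23f(t+h)$ for $t\in[0,h]$.
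- If $a>h$, we use that $f(t)/(t+a)$ is nonincreasing for $t>-a$. It gives $\int_0^hf\le2hf(0)$ and $\int_{-a}^0f\ge hf(0)/2$.

This proves (8). Hence $V_0\le\frac{13}{15}V$, and the loss is at least $V-V_0=\Omega(\epsilon\rho^q)$. ∎

### Proof of Theorem 9

We again use the coordinates $u$. Let $s=\sigma-b$, and choose $\gamma>0$ with $\gamma\le b$ and $4\gamma\le s-w_{\max}$. Write $z^-$ and $z^+$ for the lowest and highest levels of a box.

Prune the splitting tree at the first node on each branch with $z^-\ge b-s+3\gamma$. Let $\mathcal X$ consist of the leaves of the pruned tree that contain a point of level above $\sigma-\gamma$. Their total volume is at least a positive constant independent of the tree. The root has $z^-=0$, and one cut raises $z^-$ by at most $w_{\max}$. Hence each $X\in\mathcal X$ satisfies
$$z^-\le b-\gamma,\qquad z^+\ge b+s-\gamma.\tag{9}$$
We define $\varphi_\tau$ separately on each $X\in\mathcal X$, and set it to zero elsewhere.

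*Case 1: $z^-<b-s+3\gamma$.* Then $X$ is a leaf of the original tree. Shrinking $X$ by the factor $\gamma/\sigma$ about its lowest and highest corners shows, by (9), that its safe and unsafe parts each have volume at least $(\gamma/\sigma)^d|X|$. If $\eta<(\gamma/\sigma)^d$, then $X$ is not $R$-safe, so no box of the family overlaps it. On $X$, let $\varphi_\tau$ be the indicator of the safe part.

*Case 2: $z^-\ge b-s+3\gamma$.* On $X$, define $\varphi_\tau$ by (1), with $g$ the depth. Any box $r$ of the family that overlaps $X$ is contained in it. By (2), $\int_r\varphi_\tau\le0$ if $\ell(r)\ge8\tau$.

Put $z=b-z^-$ and $\sigma_X=z^+-z^-$. From (9) and the case assumption,
$$\gamma\le z,\qquad z+\gamma\le\min\{\sigma_X/2,\ \sigma_X-\ell(X)\}.\tag{10}$$
Let $a$ be the density of $\sum_i\ell_iU_i$, where $\ell_i$ are the sides of $X$ and the $U_i$ are independent and uniform on $[0,1]$.

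The tuples $(\ell_1,\dots,\ell_d,z)$ with $0\le\ell_i\le w_i$ that satisfy (10) form a compact set. On this set at least two sides are positive, so $a$ is jointly continuous in the sides and its argument. Lemma 7, applied to the positive sides, gives $a(z-\gamma/2)>0$ and $a(z+\gamma)>a(z)$. By compactness, both $a(z-\gamma/2)$ and $\ln(a(z+\gamma)/a(z))$ are at least some $c>0$ independent of $X$.

Log-concavity now gives $a'\ge c^2/\gamma$ almost everywhere on $[z-\gamma/2,z]$. Thus $\int_X\varphi_\tau\ge(c^2/\gamma)\tau^2|X|$ for $\tau\le\gamma/4$.

In both cases $\int_X\varphi_\tau=\Omega(\tau^2|X|)$, uniformly over trees. Summing over $\mathcal X$ and applying Lemma 4 completes the proof. ∎
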